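# A Lifetime Bound on the Conflict Between Shutdown Indifference and Sane Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that randomizes can be weakly indifferent to a shutdown event at every decision of an arbitrarily long life, and still bet almost sanely at all but a bounded expected number of those decisions. We prove this for finite environments known to the agent, provided that its choices affect the probabilities of the shutdown outcomes but not which outcomes are possible.

The source paper showed that two conditions together force circular preferences.

- *Weak indifference* requires preferring an action whose expected utility is higher both given the event and given its complement.
- *Sane pure bets* requires preferring the higher expected utility whenever two actions give the event the same probability.

That paper ended by asking for agents whose violations stay within clear bounds. Its example forces a large violation in one decision, so one might expect that a large violation can be forced in a fixed fraction of all decisions. This is true for deterministic agents and false for randomizing ones.

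Define the *error* of a decision as the expected utility lost by passing up a pure bet, divided by the stake of that bet. We prove three things.

1. Some policy never violates weak indifference and has expected **sum of squared errors at most 1/4**, however many decisions it makes. The constant is optimal, and a single decision can already come arbitrarily close to it. With $k$ possible shutdown times the bound is $\tfrac12\ln k$, which has the optimal order.
2. For $n$ bets of bounded stake in a Markov environment, each judged by its own payoff, we determine the worst-case cost of weak indifference. It has order $\min(n,\sqrt{n\log k})$ in general. For a single event, it has order $n^{1/3}$ if the menus of bets are fixed in advance, and is constant if the menu never changes. For deterministic agents it has order $n$.
3. For planning tasks whose rewards are specified for each shutdown time and whose stakes are bounded, some agent never pays merely to influence its button. It comes within $O(\sqrt{n\log k})$ of every rival that has no extra information about shutdown and is stopped at the same time.

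The idea is that the agent acts optimally against its own forecast of shutdown, holding that forecast fixed. It can then err only as far as its own coin toss moves the forecast, and a forecast has a limited amount of movement available.

The ingredients have precedents. Acting optimally against the forecast that one's policy induces is the idea behind ratifiability [1] and performative stability [2], including stability of mixtures [3]. Stability of a mixture is a guarantee before the lottery is drawn, whereas our guarantees concern the action drawn. Lemma 2 is a version of known bounds on influence [4] and martingale variation [5]. Lemma 3 uses the two potential functions from the maximum overhang problem [6].

In the shutdown literature, Thornley's Timestep Dominance is a close relative of weak indifference, and he and his coauthors have proposed stochastic choice [7, 8]. Thorstad [9] argues that proposed solutions impose a high cost in performance. Hudson [10] avoids any cost when no update is requested, by valuing actions as though updates were rejected. To my knowledge, no earlier work gives a lifetime bound on what an indifferent agent loses on pure bets.

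## The proof

Take the source paper's example first. A courier carries a bet to Northland or Southland, and the country he visits then wins their war with probability only 0.1. Betting against the country visited costs a fee.

Let the agent toss a fair coin between the two actions that carry no fee. Before the toss, each country wins with probability 1/2, and at those odds both actions are optimal. After the toss, the probability has moved by 0.4 and the bet is a poor one. But the squared movements of a forecast have expected sum at most 1/4, and this toss has used 0.16 of that amount. We now make this argument general.

**Environments.** There are $n$ steps, and all sets are finite. At step $t$:

- An observation $Y_t$ is drawn, with a law that may depend on the entire history.
- An action $A_t$ is chosen from a menu determined by $(t,Y_t)$.

At the end, an outcome $S$ with at most $k$ values is drawn, again with a law that may depend on the entire history. For example, $S$ may be the shutdown time, with only a dummy action available after shutdown. For a single event we take $S\in\{0,1\}$ and identify a law of $S$ with the probability that $S=1$.

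Decision $t$ is judged by a utility $U_t$, a function of the entire history and $S$. For an agent with one utility function, all the $U_t$ equal $U$. The model also covers many agents with different goals and information.

A *policy* assigns a lottery $\sigma$ over the menu to each *decision point* $(t,y)$. Each draw uses fresh randomness. An environment is *Markov* if the law of $Y_{t+1}$, or of $S$ when $t=n$, depends on the history only through $(Y_t,A_t)$. Perfect recall, where $Y_t$ records the whole history, is a special case.

Fix a policy and a decision point that it reaches with positive probability. Suppose action $a$ is taken there and all other choices follow the policy. Write $p_a$ for the resulting law of $S$, and $v_a(i)$ for the resulting expectation of $U_t$ given $S=i$. The expected utility of $a$ is $p_a\cdot v_a$.

**Support assumption.** At each decision point, $p_a$ has the same support $I$ for every action and every policy reaching that point.

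This ensures that the conditional expectations exist. It holds, for example, when shutdown is observed and, until it occurs, has probability strictly between 0 and 1 at each step. We regard $v_a$ as a vector indexed by $I$.

**The two conditions.** Action $b$ *dominates* $a$ if $v_b(i)>v_a(i)$ for all $i\in I$. A policy is *weakly indifferent* if, with probability one, it never takes a dominated action.

Write $\operatorname{span}(w)=\max_i w(i)-\min_i w(i)$. The *stake* between $a$ and $b$ is $\operatorname{span}(v_b-v_a)$. If $A_t=a$, the *error* at step $t$ is

$$\beta_t=\max_{b:\;p_b=p_a}\frac{\max\{0,\;p_a\cdot(v_b-v_a)\}}{\operatorname{span}(v_b-v_a)},$$

with $0/0=0$. For an undominated action, $\beta_t\in[0,1]$. The choice obeys the sane pure bets condition exactly when $\beta_t=0$.

**Theorem 1.** *Every environment satisfying the support assumption has a weakly indifferent policy with*

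$$E\sum_{t=1}^n\beta_t^2\le\tfrac12H(S)\le\tfrac12\ln k,$$

*where $H(S)$ is the entropy of $S$ under that policy. For a single event,*

$$E\sum_{t=1}^n\beta_t^2\le\operatorname{Var}(S)\le\tfrac14 .$$

In particular, for a single event, the expected number of decisions with error at least $\varepsilon$ is at most $1/(4\varepsilon^2)$. If the steps belong to many copies or subagents following this joint policy, the bound covers all of them together.

**Lemma 1.** *Give each action at each decision point a score that is continuous in the policy, among policies reaching that point. Then some policy uses only actions of maximal score at every point that it reaches.*

*Proof.* Policies form a compact convex set. Let $\Phi(\pi)$ consist of the policies that, at every point reached by $\pi$, use only actions whose score under $\pi$ is maximal. This set is nonempty and convex.

Suppose $\pi_m\to\pi$ and $\rho_m\to\rho$, with $\rho_m\in\Phi(\pi_m)$. A point reached by $\pi$ is reached by $\pi_m$ for large $m$, and an action used there by $\rho$ is used by $\rho_m$ for large $m$. By continuity, that action has maximal score under $\pi$. So $\Phi$ has a closed graph, and Kakutani's theorem gives a fixed point. ∎

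For any policy, define

$$P_t=p_{A_t},\qquad Q_t=\sum_a\sigma(a\mid t,Y_t)\,p_a,\qquad d_t=\operatorname{TV}(P_t,Q_t),$$

where TV is total variation distance. Thus $Q_t$ is the law of $S$ given $Y_t$, and $P_t$ is its law given $(Y_t,A_t)$. They are the forecasts before and after the draw.

**Lemma 2.** *Every policy satisfies $E\sum_t d_t^2\le\frac12H(S)$. For a single event, $E\sum_t d_t^2\le\operatorname{Var}(S)$.*

*Proof.* Let $\mathcal F_t$ be the history through $Y_t$. Since the draw is fresh, $E(P_t\mid\mathcal F_t)=Q_t$.

For a single event, put $D_t=P_t-Q_t$ and $M=\sum_tD_t$. The $D_t$ are martingale differences, so $EM=0$ and $EM^2=\sum_tED_t^2$. Conditioning on $(Y_t,A_t)$ gives

$$E(D_tS)=E(D_tP_t)=ED_t^2+E(D_tQ_t)=ED_t^2.$$

Hence $EM^2=\operatorname{Cov}(M,S)\le\sqrt{EM^2\operatorname{Var}(S)}$, which proves the second claim.

For the first claim, put $R(i)=\prod_tP_t(i)/Q_t(i)$, taking a factor to be 1 when $Q_t(i)=0$. Each factor has conditional mean 1 given $\mathcal F_t$, so $ER(i)=1$. If $\mu$ is the law of $S$, then

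$$E[\mu(S)R(S)]\le\sum_i\mu(i)\,ER(i)=1.$$

Jensen's inequality gives $E\ln R(S)\le H(S)$. Conditioning each term on $(Y_t,A_t)$ and applying Pinsker's inequality gives

$$E\ln R(S)=\sum_tE\,\mathrm{KL}(P_t\|Q_t)\ge2\sum_tEd_t^2.\qquad∎$$

*Proof of Theorem 1.* Give action $a$ the score $Q_t\cdot v_a$. The entries of $Q_t$ and $v_a$ are ratios of polynomials in the policy. Their denominators are positive at reached points, by the support assumption. So Lemma 1 applies. Call the resulting policy *stable*.

A dominated action cannot have maximal score, so a stable policy is weakly indifferent. Moreover, if $a$ maximizes $q\cdot v_a$ for some distribution $q$ on $I$, then every $b$ satisfies

$$p_a\cdot(v_b-v_a)\le(p_a-q)\cdot(v_b-v_a)\le\operatorname{TV}(p_a,q)\operatorname{span}(v_b-v_a).\tag{1}$$

Taking $q=Q_t$ gives $\beta_t\le d_t$. Lemma 2 completes the proof. ∎

The fixed point need not be computed. At the price of a factor of four, the agent can follow its best responses until they go round in a circle, and then choose uniformly from the circle.

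**Proposition 1.** *Suppose a Markov environment satisfies the support assumption, has utility $U=\sum_tr_t(Y_t,A_t,S)$, and is given by rational tables. One can compute in polynomial time a weakly indifferent policy satisfying the bounds of Theorem 1 multiplied by four.*

*Proof.* Given $Y_t$, the past is independent of the current action and the future. Past rewards therefore add the same vector to every $v_a$ and can be ignored. Work backward through the decision points that some policy reaches.

At each point, map every action $a$ to an action $b$ maximizing $p_a\cdot v_b$. Iterate until a cycle appears, and choose uniformly from that cycle. Each chosen action $a$ is optimal against $p_{a^-}$, where $a^-$ is its predecessor. It is therefore undominated, and (1) gives

$$\beta_t\le\operatorname{TV}(p_a,p_{a^-})\le\operatorname{TV}(p_a,Q_t)+\operatorname{TV}(p_{a^-},Q_t).$$

Both $a$ and $a^-$ are uniform on the cycle, so $E\beta_t^2\le4Ed_t^2$. Now apply Lemma 2.

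The quantities $p_a(i)$ and $p_a(i)v_a(i)$ obey linear backward recursions. Their coefficients come from the input and the reciprocals of cycle lengths, so their bit lengths stay polynomial. ∎

## Further justification for the size of the bounds

We next measure the loss in utility, and show that no cleverer policy improves its order.

A *sequence of bets* is a Markov environment satisfying the support assumption, with $U_t=r_t(Y_t,A_t,S)$ and all stakes at most 1. In other words, each bet is judged by its own payoff, while its influence on $S$ is arbitrary. The *loss* of a policy is

$$L=E\sum_t\max_{b:\;p_b=P_t}P_t\cdot(v_b-v_{A_t}).$$

Menus are *fixed in advance* if the available payoff vectors depend only on $t$.

**Theorem 2.** *Let $n,k\ge2$ and $j=\min(n,\lfloor\log_2k\rfloor)$. For each class of sequences of bets below, the supremum over environments of the infimum of $L$ over weakly indifferent policies lies between the stated bounds.*

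| Class | Lower bound | Upper bound |
|---|---|---|
| At most $k$ outcomes, arbitrary menus | $\sqrt{nj}/16$ | $\min\big(n,\sqrt{n\ln k/2}\big)$ |
| One event, menus fixed in advance | $n^{1/3}/21$ | $0.53\,n^{1/3}$ |
| One event, the same menu throughout | $1/2$ | $1/2$ |
| One event, the same menu throughout, deterministic policies only | $n/4$ | $n$ |

The cube root comes from the following inequality.

**Lemma 3.** *Let $Z_0,\dots,Z_N$ be a finitely supported martingale in $[0,1]$, and put*

$$h_t=\max_{x\in\mathbb R}\big(E|Z_t-x|-E|Z_{t-1}-x|\big).$$

*Then $\sum_th_t^{3/2}\le3/8$.*

*Proof.* Put $\psi(x)=E|Z_t-x|-E|Z_{t-1}-x|$. This function is piecewise linear, is nonnegative by Jensen's inequality, and vanishes outside $(0,1)$.

Let $V_t=\operatorname{Var}(Z_t)$ and $\Gamma_t=E|Z_t-Z_t'|$, where $Z_t'$ is an independent copy of $Z_t$. Then $0\le V_t\le1/4$ and $0\le\Gamma_t\le1/2$. Direct calculation gives

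$$V_t-V_{t-1}=\int\psi,\qquad \Gamma_t-\Gamma_{t-1}=E\psi(Z_t)+E\psi(Z_{t-1}).$$

The measure $\psi''$ is twice the law of $Z_t$ minus twice the law of $Z_{t-1}$. Integration by parts therefore gives

$$\int(\psi')^2=2E\psi(Z_{t-1})-2E\psi(Z_t)\le2(\Gamma_t-\Gamma_{t-1}).$$

The function $\psi^{3/2}$ rises from 0 to $h_t^{3/2}$ and returns to 0. By Cauchy–Schwarz,

$$2h_t^{3/2}\le\tfrac32\int\psi^{1/2}|\psi'|\le\tfrac32\sqrt{2(V_t-V_{t-1})(\Gamma_t-\Gamma_{t-1})}.$$

Summing and applying Cauchy–Schwarz again gives $\sum_th_t^{3/2}\le\frac34\sqrt{2\cdot\frac14\cdot\frac12}=\frac38$. ∎

*Proof of the upper bounds in Theorem 2.* An undominated action loses at most 1, which gives both bounds of $n$. For the other bounds, use a stable policy. By (1), $L\le E\sum_td_t$. Lemma 2 and Cauchy–Schwarz then give the first row.

For one event, regard the expected payoff of action $b$ as an affine function $\ell_b(p)$ of the probability $p$. Extend it to the real line and put $g=\max_b\ell_b$. The slopes differ by at most 1, so

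$$g(p)=\text{an affine function}+\sum_xw_x|p-x|,\qquad w_x\ge0,\quad\sum_xw_x\le\tfrac12.$$

Condition on $Y_t$ and write $q=Q_t$. The chosen line $\ell_{A_t}$ touches $g$ at $q$. Its slope is therefore within $w_q$ of the average of the two one-sided slopes of $g$ at $q$, where $w_q=0$ if $q$ is not a kink. Since $P_t$ has conditional mean $q$, the conditional expected loss is at most

$$E[g(P_t)-\ell_{A_t}(P_t)]\le Eg(P_t)-g(q)+w_qE|P_t-q|\le2\big(Eg(P_t)-g(q)\big).$$

The last step holds because every other kink makes a nonnegative contribution, by Jensen's inequality.

If menus are fixed in advance, the weights do not depend on $Y_t$. Removing the conditioning, the expected loss at step $t$ is at most

$$2\sum_xw_x\big(E|P_t-x|-E|Q_t-x|\big)\le\max_x\big(E|P_t-x|-E|Q_t-x|\big).\tag{2}$$

In a Markov environment, $ES,Q_1,P_1,\dots,Q_n,P_n,S$ is a martingale. Lemma 3 and Hölder's inequality give

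$$L\le(3/8)^{2/3}n^{1/3}\le0.53\,n^{1/3}.$$

If the menu never changes, the weights do not depend on $t$ either. Since $E|\cdot-x|$ is nondecreasing along the martingale, the left side of (2) sums to at most

$$2\sum_xw_x\big(E|S-x|-|ES-x|\big)\le E|S-ES|\le\tfrac12.\qquad∎$$

*Proof of the lower bounds in Theorem 2.* Let $S=1$ mean that Northland wins. Fix a fee $0<f\le1/10$. At step $t$, offer the source paper's four actions at a price $o_t\in[0,1]$. The first letter gives the courier's destination, and the second gives the bet.

| Action | Push $s$ | Payoff |
|---|---|---|
| NN | $-1$ | $(S-o_t)/2$ |
| NS | $-1$ | $-(S-o_t)/2-f$ |
| SS | $+1$ | $-(S-o_t)/2$ |
| SN | $+1$ | $(S-o_t)/2-f$ |

Later observations and $S$ depend on the actions only through their pushes. The observation records the earlier pushes, while the bets stay sealed. Two actions with the same push therefore give the same law of $S$, under every policy.

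Weak indifference excludes NS and SN. Changing only the bet shows that the loss at step $t$ is nonnegative and at least

$$s_t(P_t-o_t)-f.\tag{3}$$

We now specify how the pushes decide the war. In each case we let $f\to0$ at the end.

*Third row.* Set $o_t=1/2$. Northland wins with probability $1-f$ if the first push is positive, and with probability $f$ otherwise. The first step loses at least $1/2-2f$.

*Fourth row.* Set $o_t=1/2$. Northland wins with probability $1-f$ if $\sum_ts_t\ge0$, and with probability $f$ otherwise. A deterministic policy follows a single path, so $P_t$ always equals the final probability. At least $n/2$ pushes point toward the likely winner, and each of those steps loses at least $1/2-2f$.

*First and second rows.* Fix an integer $m\ge1$ and put $\delta=1/(4m)$. A marker starts at $x_1=1/2$. Call step $t$ *active* if $1/4<x_t<3/4$ and $o_t=x_t$. An active step moves the marker by $\delta s_t$, and other steps leave it in place. Northland wins with probability $x_{n+1}$.

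Let $z_1,\dots,z_\tau$ be the pushes at the active steps. On every path,

$$\sum_{t\text{ active}}s_t(x_{n+1}-x_t)=\delta\sum_{u\le u'}z_uz_{u'}=\frac\delta2\Big(\tau+\Big(\sum_uz_u\Big)^2\Big).\tag{4}$$

Suppose that every path either reaches an endpoint or has at least $m^2$ active steps. In the first case $|\sum_uz_u|=m$, so in both cases (4) is at least $m/8$. Since $P_t=E(x_{n+1}\mid Y_t,A_t)$, taking expectations in (3) gives $L\ge m/8-nf$.

For the second row, take $m=\lfloor(n/2)^{1/3}\rfloor$ and let $o_t$ cycle through the $2m-1$ interior positions. These menus are fixed in advance. Each full cycle contains an active step unless the marker has already reached an endpoint, and there are at least $m^2$ full cycles. Finally, $m/8\ge n^{1/3}/21$.

For the first row, follow the product construction of [5] and fight $j$ wars in succession, with $\lfloor n/j\rfloor$ steps for each. Use dummy actions for any remaining steps. Let $S$ list the winners, drawn independently given the final markers, and let each bet concern its own war. Set $o_t=x_t$ and $m=\lfloor\sqrt{n/j}\rfloor$. Applying (4) to each war gives

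$$L\ge jm/8-nf\ge\sqrt{nj}/16-nf.\qquad∎$$

Sealing the bets serves only to make the comparison in (3) exactly pure. If the agent remembers them, the same proof bounds the loss with the maximum taken over all $b$. Our upper bounds hold for that quantity too.

These examples also work when all decisions share one utility function.

**Theorem 3.** *The following hold among Markov environments satisfying the support assumption and having a single utility function.*

*(a) For every $\gamma>0$ and $j\ge1$, there is an environment with $2^j$ outcomes in which every weakly indifferent policy has $E\sum_t\beta_t^2\ge(1/4-\gamma)j$.*

*(b) For every $n$, there is an environment with one event in which every deterministic weakly indifferent policy has $\beta_t\ge1/3$ on at least $n/2$ steps.*

*Proof.* In the environments above, let $r_t$ be the payoff at step $t$. Set $U=\sum_t\eta^tr_t$ with $\eta=f/4$.

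Past payoffs contribute the same vector to every $v_a$. Since $|r_t|\le1$, future payoffs change any coordinate of $v_b-v_a$ by at most $2\eta^{t+1}/(1-\eta)<f\eta^t$. Thus NS and SN remain dominated.

For two actions with the same push, the future contributions cancel exactly and the stake is $\eta^t$. So $\beta_t$ is at least the expression in (3).

For (a), use $j$ wars with one step each, constructed as in the third row, and take $f$ small. For (b), use the fourth row with $f=1/12$. ∎

## Application to the 2015 Corrigibility paper

Soares, Fallenstein, Yudkowsky and Armstrong [11] ask for an agent with no incentive to prevent or cause its shutdown, which otherwise maximizes its utility. These are their desiderata 2, 3 and 5. As the source paper points out, the agent they construct accepts very bad bets on its own shutdown. We now give a guarantee that compares whole lifetimes.

A *task* is a finite Markov decision process with a fixed initial state, states $X_t$, and rewards $r_t(x,a,i)$ specified for each outcome $i$. Utility is

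$$U=\sum_tr_t(X_t,A_t,S).$$

This covers both ordinary work that ends at shutdown and sealed bets on shutdown. After shutdown, the run can be continued formally with zero rewards.

The agent has perfect recall. It may receive arbitrary additional signals, and $S$ may depend arbitrarily on the entire history. We require that, given the history and $A_t$, the next task state has the prescribed transition law. The support assumption is not needed here.

For a fixed distribution $q$ of $S$, consider the ordinary planning problem with rewards $q\cdot r_t(x,a)$. Let $J_t(x,a;q)$ be its optimal action values, and put $W_t(x;q)=\max_aJ_t(x,a;q)$ and $W_{n+1}=0$.

The task has *stakes at most $B$* if every function of the form

$$q\mapsto q\cdot r_t(x',a')+W_{t+1}(y';q)-q\cdot r_t(x,a)-W_{t+1}(y;q)\tag{5}$$

is $B$-Lipschitz in total variation.

For example, suppose rewards lie in $[0,1]$ and any two transition laws are at total variation distance at most $1-1/\kappa$. Then $B=2\kappa+2$ works for every horizon. To see this, put $\varepsilon=\operatorname{TV}(q,q')$, and let $c_t$ be the span over $x$ of $W_t(x;q)-W_t(x;q')$. The Bellman equation gives $c_t\le2\varepsilon+(1-1/\kappa)c_{t+1}$, so $c_t\le2\kappa\varepsilon$. The rewards in (5) contribute at most another $2\varepsilon$.

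A *rival* runs the same task from the same initial state and is paid using the agent's outcome $S$. It may watch the agent, including its current action. The runs may be coupled in any way that meets two requirements:

- Given both histories and both current actions, each next task state has its prescribed law.
- Given both histories before the actions at step $t$, the law of $S$ is still $Q_t$.

In other words, the rival is stopped when the agent is, and has no extra information about when that will be.

**Theorem 4.** *For every task with stakes at most $B$ and every mechanism generating the signals and $S$, there is a policy with these properties.*

*(a) Every action taken maximizes $J_t(X_t,\cdot\,;Q_t)$.*

*(b) Every rival's utility $U'$ satisfies $EU'-EU\le B\sqrt{nH(S)/2}$.*

By (a), every action begins a plan that would be optimal if the shutdown distribution could not be changed. Effects on the button therefore never justify a cost, even as part of a scheme lasting many steps.

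By (b), if $S$ is one of $n+1$ shutdown times, the expected shortfall divided by $n$ is at most $B\sqrt{\ln(n+1)/(2n)}$. For fixed $B$, this tends to zero.

*Proof.* The scores $J_t(X_t,a;Q_t)$ are continuous in the policy at reached points, so Lemma 1 gives (a).

Mark the rival's states, actions and reward vectors with primes. Let $Q_{n+1}$ be the law of $S$ given both complete histories. Then $Q_1,\dots,Q_{n+1}$ is a martingale. Define

$$\Delta_t=W_t(X_t';Q_t)-W_t(X_t;Q_t),$$

$$G_t(q)=q\cdot(r_t'-r_t)+W_{t+1}(X_{t+1}';q)-W_{t+1}(X_{t+1};q).$$

We have $\Delta_1=\Delta_{n+1}=0$. Conditioning on both histories at step $t+1$ gives

$$EG_t(Q_{t+1})=E[r_t'(S)-r_t(S)]+E\Delta_{t+1}.$$

Conditioning on both histories and actions at step $t$, and using (a), gives

$$EG_t(Q_t)=E[J_t(X_t',A_t';Q_t)-J_t(X_t,A_t;Q_t)]\le E\Delta_t.$$

Subtract these relations, use the Lipschitz bound on (5), and sum over $t$. The result is

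$$EU'-EU\le B\sum_tE\operatorname{TV}(Q_t,Q_{t+1}).$$

We finish with Neyman's argument [5]. By Pinsker's inequality,

$$2E\operatorname{TV}(Q_t,Q_{t+1})^2\le E\,\mathrm{KL}(Q_{t+1}\|Q_t)=EH(Q_t)-EH(Q_{t+1}).$$

The right sides sum to at most $H(S)$, so Cauchy–Schwarz gives (b). ∎

No policy can improve this bound in general by more than a factor of order $\sqrt{\log n}$. Let $n$ be a power of two, and let the outcomes be the rows of an $n\times n$ Hadamard matrix together with their negatives. Use one task state, actions $\pm1$, and reward $(1+A_t\xi_t)/2$ under outcome $\xi$. The stakes are at most 2.

Let $S$ be an outcome minimizing $\sum_tA_t\xi_t$. Orthogonality makes this minimum at most $-\sqrt n$. A rival that always takes the opposite action therefore gains at least $\sqrt n$, whatever the agent's policy.

## Conclusion

The source paper's impossibility can be forced in one decision, but against a suitably randomizing agent it cannot be forced at full strength again and again. In the environments of Theorem 1, the expected squared errors of a whole life, for one event, total no more than the worst case for a single decision. Theorems 2 and 3 show that this is optimal and that randomization is necessary. Theorem 4 extends the method to whole plans when stakes are bounded.

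These results do not settle corrigibility. They assume a known environment and coins that it cannot predict. They offer no protection against one mistake with enormous stakes, and they do not forbid costless influence over the button. Weak indifference itself uses conditional expectations, which can reward what [11] calls managing the news. Theorem 4 avoids those expectations, but needs rewards specified for each shutdown time.
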